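# Sharp limits for modified smoothing Newton methods at singular solutions of the P₀-NCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Dong and Tang modify the Newton equation of a smoothing method for the P₀-NCP by a multiple $\lambda_k$ of the residual, and prove quadratic convergence at nonsingular solutions. We study their reformulation at solutions that may be singular but satisfy strict complementarity, a local error bound and a rank condition. Let $G_k$ be the merit value. For each $K$ we construct a smooth two-variable problem with an arc of such solutions near which no backtracking method of this form with $\lambda_k\le KG_k$ has R-order above one, however the smoothing parameter is decreased. The Liu–Dong–Tang method converges to these solutions at best linearly, and for some admissible parameters it converges sublinearly from an open set of starting points. A larger modification removes the obstruction. If the Jacobian is locally Lipschitz and $\sum 1/N_k<\infty$, we obtain $G_{k+1}=O(N_kG_k^2)$ whenever such a solution is an accumulation point. A monotone example shows that summability is necessary for a local superlinear guarantee of this form within this family of Newton equations.

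**Key–Words:** nonlinear complementarity problem, smoothing Newton method, modified Newton equation, error bound, lower bound, convergence rate

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^n$ be a continuously differentiable P₀-function. This means that any two distinct points $x,x'$ have a coordinate $i$ with $x_i\ne x_i'$ and $(x_i-x_i')(f_i(x)-f_i(x'))\ge0$. The P₀-NCP asks for $(x,y)$ with

$$x\ge0,\quad y\ge0,\quad y=f(x),\quad x^Ty=0.\tag{1}$$

Qi, Sun and Zhou [11] and Sun [12] solved (1) by treating a smoothing or regularization parameter as a Newton variable. Liu, Dong and Tang [9] gave a method of this kind, called the LDT method below, whose Newton equation has an extra multiple $\lambda_k$ of the residual on its right-hand side. They take $\lambda_k=O(G_k)$, where $G_k$ is the merit value. This is the classical size for a forcing term that preserves quadratic convergence [4]. Their rate theorem [9, Theorem 14] assumes that all generalized Jacobians at the limit are nonsingular, which excludes nonisolated solutions.

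For several other methods nonsingularity can be dropped. The Levenberg–Marquardt method is quadratically convergent under a local error bound [13]. Huang, Qi and Sun [5] proved quadratic convergence of a smoothing Newton method at strictly complementary solutions of monotone linear problems. Superlinear methods for degenerate monotone problems are given in [3, 7]. It is natural to ask whether the theorem of [9] extends in the same way, and whether the extra term helps.

We answer both questions at *semiregular* solutions, which satisfy strict complementarity, an error bound, and a rank condition that is automatic for monotone $f$. The lower bounds concern the reformulation of [9] and sequences that stay near the solution.

- For each $K$ there is an example on which backtracking with $\lambda_k\le KG_k$ cannot have R-order above one (Theorem 6). This covers the unmodified equation, every merit function, and every rule for decreasing the smoothing parameter.
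- On this example the LDT method is at best linear (Theorem 7). For suitable parameters it converges sublinearly (Theorem 8), so [9, Theorem 14] fails at semiregular solutions.
- If $f'$ is locally Lipschitz, a larger $\lambda_k$ gives R-quadratic convergence. Superlinear convergence with $G_{k+1}=O(N_kG_k^2)$ can be guaranteed locally if and only if $\sum1/N_k<\infty$ (Corollary 15). Necessity already holds for a monotone problem.

Section 2 recalls the reformulation. Section 3 constructs the examples, and Section 4 proves the lower bounds. The new method is stated in Section 5 and its rate is proved in Section 6. Section 7 concludes.

Norms are Euclidean. The letters $c,C$ denote positive constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$.

## 2 The reformulation of the P₀-NCP

Following [9], put

$$\phi(\mu,t,y)=t+y-\sqrt{(t\cos^2\mu+y\sin^2\mu)^2+(t\sin^2\mu+y\cos^2\mu)^2+2\mu^2}.$$

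For $z=(\mu,x,y)$, let $\Phi(z)$ have components $\phi(\mu,x_i,y_i)$, and define

$$\Gamma(z)=\begin{pmatrix}f(x)-y+\mu x\\ \Phi(z)+\mu y\end{pmatrix},\qquad H(z)=\begin{pmatrix}\mu\\ \Gamma(z)\end{pmatrix},\qquad G(z)=|\mu|+\|\Gamma(z)\|.$$

The zero set $Z$ of $H$ consists of the points $(0,x,y)$ satisfying (1). We write $G_k=G(z^k)$.

We use the following facts from [9, Lemmas 1, 4 and 5]. For $\mu>0$, the diagonal matrices $\Phi'_x,\Phi'_y$ are nonnegative and $H'(z)$ is invertible. Also $\|H(z)\|\to\infty$ when $\|(x,y)\|\to\infty$ with $\mu$ in a compact subinterval of $(0,\pi/2)$. By [10], a $C^1$ map on $\mathbb R^n$ is a P₀-function exactly when all principal minors of its Jacobian are nonnegative everywhere.

**Definition 1.** A *Newton sequence* is an infinite sequence with $0<\mu_0<\pi/2$ and

$$H(z^k)+H'(z^k)\Delta z^k=\begin{pmatrix}\beta_k\\ \lambda_k\Gamma(z^k)\end{pmatrix},\qquad z^{k+1}=z^k+\alpha_k\Delta z^k,\tag{2}$$

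where $\beta_k\in(0,\mu_k]$, $\lambda_k\in[0,\frac12]$ and $\alpha_k\in(0,1]$ are arbitrary. A step is a *unit step* if $\alpha_k=1$, and is *damped* otherwise.

The LDT method has parameters $\delta,\sigma\in(0,1)$, $0<\gamma<\mu_0$ and $0\le\tau<1-\gamma$. It takes

$$\beta_k=\gamma\min\{1,G_k^2\},\qquad \lambda_k=\frac{\tau\|H(z^k)\|}{1+G_k^2}\le\min\{G_k,\tfrac12\},$$

and $\alpha_k$ is the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with

$$G(z^k+\alpha\Delta z^k)\le[1-\sigma(1-\gamma-\tau)\alpha]G_k.\tag{3}$$

Since $\beta_k\le\mu_k$ by [9, Lemma 11], its runs are Newton sequences.

For a single step we drop the index and write $z^+=z+\alpha\Delta z$, $a=\alpha(1-\lambda)$ and $m=\alpha(\beta-\lambda\mu)$. Then $\alpha/2\le a\le\alpha$, $|m|\le2a\mu$, and

$$\mu^+=(1-a)\mu+m\in(0,\mu],\qquad \Gamma'(z)(z^+-z)=-a\Gamma(z).\tag{4}$$

**Definition 2.** A point $z^*=(0,x^*,y^*)\in Z$ is *semiregular* if

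(i) $x^*+y^*>0$;

(ii) $\operatorname{dist}(z,Z)\le C\|H(z)\|$ for all $z$ near $z^*$;

(iii) $\operatorname{rank}M=\operatorname{rank}M^2$, where $M=f'(x^*)_{\mathcal I\mathcal I}$ and $\mathcal I=\{i:x_i^*>0\}$.

For monotone $f$ we have $\ker M=\ker M^T$, so (iii) holds. Near a semiregular solution $G(z)\asymp\operatorname{dist}(z,Z)$. Rates for $G_k$ are therefore rates for the distance to the solution set.

## 3 An example and its properties

Fix $s_*\in(0,1]$ and $\kappa\ge0$. For $x\in\mathbb R^2$, put

$$s=x_1+x_2,\qquad w=x_1-x_2,\qquad v=w+\kappa(s-s_*)^2.$$

**Lemma 3.** *There is a $C^\infty$ P₀-function $f:\mathbb R^2\to\mathbb R^2$, monotone if $\kappa=0$, such that (1) has a bounded solution set and*

$$f_1+f_2=-\tfrac12v^2,\qquad f_1-f_2=sv\tag{5}$$

*near $x^*=(s_*/2,s_*/2)$.*

**Proof:** Choose smooth functions as follows.

- $p\ge s_*/2$, $p'$ has compact support, and $p(s)=s$ for $|s-s_*|\le s_*/4$.
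- $\chi$ has compact support, and $\chi(v)=v^2/2$ for $|v|\le2$.
- $q_1$ is convex and vanishes near $0$, and $q_1''(v)=1$ for $|v|\ge2$.
- $q_2$ is convex and vanishes near $s_*$, and $q_2''(s)=1$ for $|s-s_*|\ge s_*/4$.

Let $L(s,v)=p(s)\chi(v)+Rq_1(v)-Rq_2(s)$. For large $R$ we have $L_{ss}\le0$ and $L_{vv}\ge s_*/2$, while $L_{sv}$ is bounded. The function $\zeta(s)=2\kappa t^2\chi((s-s_*)/t)$ equals $\kappa(s-s_*)^2$ near $s_*$, and $\sup|\zeta'|\to0$ as $t\downarrow0$. Define $f$ by

$$(f_1+f_2,\ f_1-f_2)=(-L_s,\ L_v)(s,w+\zeta(s)).$$

Then (5) holds near $x^*$, and $\det f'=L_{sv}^2-L_{ss}L_{vv}\ge0$. The diagonal entries of $f'$ are

$$\tfrac12\big(L_{vv}-L_{ss}-\zeta'L_{sv}\pm\zeta'L_{vv}\big),$$

which are positive everywhere for small $t$. Thus $f$ is a P₀-function. If $\kappa=0$, the symmetric part of $f'$ has eigenvalues $-L_{ss}$ and $L_{vv}$, so $f$ is monotone. Finally, $f(x)-Rx$ is bounded, so $x^Tf(x)>0$ for large $\|x\|$. □

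The local model $L=sv^2/2$ is the Lagrangian of the degenerate constraint $v^2/2=0$, a familiar test case for Newton methods [6].

Let $z^*=(0,x^*,0)$. We use the coordinates $(s,u)$, where $u=(\mu,v,y_1,y_2)$, and put

$$\nu=\|u\|,\qquad U=\{z:\ |s-s_*|<\epsilon,\ \nu<\epsilon\}.$$

In Sections 3 and 4, $\epsilon$ is sufficiently small. The symbol $o(A)$ denotes a quantity bounded by $A$ times a factor that tends to zero with $\epsilon$, uniformly in the point and the step, for fixed $s_*,\kappa$. Until $\kappa$ is chosen in Lemma 5, the constants in $O(\cdot)$ and $\asymp$ depend only on $s_*$.

The radicand in $\phi$ equals $t^2+y^2+2\mu^2-\frac12(t-y)^2\sin^22\mu$. Hence, near $(0,s_*/2,0)$, we have $\phi+\mu y=y-\omega$ with

$$\omega(\mu,t,y)=\frac{y^2+2\mu^2}{2t}-t\mu^2-\mu y+\omega_3(\mu,t,y),\tag{6}$$

where $\omega_3$ is analytic and of order at least three in $(\mu,y)$. Define

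$$Q_i=\frac{y_i^2+2\mu^2}{s_*}-\frac{s_*\mu^2}{2}-\mu y_i,\qquad P_i=\frac{2(y_i^2+2\mu^2)}{s_*^2}+\mu^2,$$

$$W=\frac{v^2}{2}+Q_1+Q_2,\qquad P=\frac{v^2}{s_*}+\frac{P_1+P_2}{2}.$$

Since $Q_i\ge\mu^2+y_i^2/2$, we have $W\ge\nu^2/2$ and $W\asymp P\asymp\nu^2$. By (5) and (6),

$$\Gamma(z)=\Big(\tfrac{s_*}{2}(\mu+v)-y_1,\ \tfrac{s_*}{2}(\mu-v)-y_2,\ y_1,\ y_2\Big)+o(\nu).\tag{7}$$

Thus $\|\Gamma\|\asymp G\asymp\nu$ and $G\le3\nu$ on $U$. In particular, $Z\cap U$ is the arc $u=0$, and the error bound holds along it. On this arc $f'$ has rank one and positive trace. So every point of $Z\cap U$ is semiregular.

For a step from $z\in U$, which need not end in $U$, define $d,E,e_1,e_2$ by

$$s^+=s+d,\qquad v^+=(1-a)v+\kappa d^2+E,\qquad y_i^+=(1-a)y_i+e_i.\tag{8}$$

Thus $d$ is the displacement along the solution arc.

**Lemma 4.** *Every step from $z\in U$ satisfies $d=O(a)$ and*

$$(\mu+P)d+sm+aW=o(a\nu^2+|m|),\tag{9}$$

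$$|m|+|E|=O(\nu|d|+a\nu^2),\qquad e_i=-aQ_i+O(\nu^2|d|)+o(a\nu^2).\tag{10}$$

**Proof:** Put $h=w^+-w=E-av-2\kappa(s-s_*)d$. The derivative of $v$ in the direction $x^+-x$ is $E-av$. The first block of the equation for $\Gamma$ in (4) is

$$(f'(x)+\mu I)(x^+-x)=-af(x)-mx+e.$$

Adding and subtracting its rows gives

$$\mu d+sm=vE-\tfrac12av^2+e_1+e_2,\tag{11}$$

$$sE+vd=-\mu h-mw+e_1-e_2.\tag{12}$$

The second block, with $\omega$ evaluated at $(\mu,x_i,y_i)$, is

$$e_i=a\omega+\omega_\mu(m-a\mu)+\omega_y(e_i-ay_i)+\tfrac12\omega_t(d\pm h).$$

By (6), $\omega-\mu\omega_\mu-y_i\omega_y=-Q_i+o(\nu^2)$, $\omega_t=-P_i+o(\nu^2)$, and $\omega_\mu,\omega_y=O(\nu)$. Therefore

$$e_i=-aQ_i-\tfrac12P_i(d\pm h)+O(\nu|m|)+o\big(\nu^2(a+|d|+|h|)\big).\tag{13}$$

Insert (13) in (12), and use $w=o(1)$, $|m|\le2a\nu$ and $h=E+O(a\nu)+o(|d|)$. After absorbing the terms $o(|E|)$ we get

$$E=-vd/s_*+O(a\nu^2)+o(\nu|d|+|m|).\tag{14}$$

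In particular $h=o(a+|d|)$. Substituting (13) and (14) in (11) yields

$$(\mu+P)d+sm+aW=o\big(\nu^2(a+|d|)+|m|\big).$$

Since $P\asymp\nu^2$ and $|m|\le2a\mu$, this gives $d=O(a)$, and then (9). The bound for $m$ follows from (9). The rest of (10) follows from (13) and (14). □

## 4 Lower bounds

When $\lambda$ is small, (9) says that a unit step moves along the arc by at least a constant times $(\beta+\nu^2)/\mu$, as long as it stays in $U$. Curvature turns this displacement into a new residual $\kappa d^2$. Since $(\beta+\nu^2)^2\ge4\beta\nu^2$, the ratio $\nu/\mu$ is then at least squared, whatever $\beta$ is. The next lemma makes this precise. For $v>0$, write $b=(\mu+\|y\|)/v$.

**Lemma 5.** *Let $K\ge1$ and $s_*=1/(24K)$. There is $\kappa>0$ such that, for each $\delta\in(0,1)$ and all small $\epsilon$, every step from $z\in U$ with $\lambda\le KG(z)$ has the following properties.*

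(i) *We have*

$$-d\asymp\alpha\,\frac{\beta+\nu^2}{\mu+\nu^2},\qquad \alpha\nu=O(|d|),\tag{15}$$

$$\begin{aligned}\mu^+&=(1-\alpha+O(|d|))\mu,\\ v^+&=(1-\alpha)v+\kappa d^2+O(\nu|d|),\\ y^+&=(1-\alpha)y+O(\nu|d|).\end{aligned}\tag{16}$$

(ii) *If $\alpha=1$ and $|d|\le2\epsilon$, then*

$$v^+\ge d^2,\qquad b^+\le\tfrac12,\qquad v^+\ge4\nu^4/\mu^2,\qquad v^+/\mu^+\ge4\nu^2/\mu^2.$$

(iii) *If $\alpha\le\delta$, $|d|\le2\epsilon$, $v>0$ and $b\le1$, then, with $C$ depending also on $\delta$,*

$$v^+\ge(1-\alpha)(1-C|d|)v,\qquad \frac{v^+}{\mu^+}\ge(1-C|d|)\frac v\mu,\qquad b^+\le b+C|d|.$$

**Proof:** (i) We have $\lambda=o(1)$ and $s\lambda\mu\le6s_*K\nu^2=\nu^2/4$. Hence

$$sm+aW=\alpha[s\beta-s\lambda\mu+(1-\lambda)W]\asymp\alpha(\beta+\nu^2).$$

Also $|m|=O(\alpha(\beta+\nu^2))$, so (9) gives the first part of (15). The fraction in (15) is at least $\beta/\mu$ and at least $\nu/2$. Thus $\alpha\beta=O(\mu|d|)$, $\alpha\nu=O(|d|)$ and $\alpha-a=O(|d|)$. Now (16) follows from (4), (8) and (10).

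(ii) By (15), the bound $|d|\le2\epsilon$ forces $\nu^2\le\mu$. So $|d|\ge c(\beta+\nu^2)/\mu$. As $\mu^+=\beta$, we obtain

$$d^2\ge c\nu^4/\mu^2,\qquad d^2/\mu^+\ge c\nu^2/\mu^2.$$

By (i), $v^+=(\kappa+O(1))d^2$ and $\mu^++\|y^+\|=O(d^2)$. None of these constants depends on $\kappa$, so a sufficiently large $\kappa$ gives (ii).

(iii) This follows from (16), because $\nu\le2v$ and $1-\alpha\ge1-\delta$. □

From now on constants may depend on $\kappa$ and on the line search parameters.

**Theorem 6.** *Let $f$ and $U$ be as in Lemma 5. Let $\{z^k\}\subset U$ be any Newton sequence with $\lambda_k\le KG_k$ and $\alpha_k\in(0,\delta]\cup\{1\}$. Then infinitely many steps are damped, $\limsup G_{k+1}/G_k>0$, and*

$$G_k\ge k^{-Ck}\quad\text{for infinitely many }k.$$

*In particular, $G_k$ does not converge to zero with R-order greater than one.*

**Proof:** If there are only finitely many unit steps, then $G_k\ge\mu_k\ge c(1-\delta)^k$ and all assertions follow. Otherwise let $k_1<k_2<\cdots$ be the indices of the unit steps.

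By (15), $s_k$ decreases, so $\sum|d_k|\le2\epsilon$. For small $\epsilon$, induction with Lemma 5 (ii) and (iii) gives three facts. For all $k>k_1$ we have $v_k>0$ and $b_k\le1$. Over each block of consecutive damped steps after $k_1$, the ratio $v/\mu$ falls by at most a factor $2$. Each of those steps satisfies

$$\nu_{k+1}\ge(1-\delta)\nu_k/4.\tag{17}$$

Put $R_j=2\nu_{k_j}/\mu_{k_j}\ge2$. Lemma 5 (ii) and the second fact give $R_{j+1}\ge R_j^2$. Consequently

$$\nu_{k_j+1}\ge R_j^2\nu_{k_j}^2\ge2^{2^j}\nu_{k_j}^2.$$

Let $A_k=\log_2(1/\nu_k)>0$, $\ell=\log_2(4/(1-\delta))$ and $n_j=k_{j+1}-k_j-1$. With (17) we get $A_{k_{j+1}}\le2A_{k_j}-2^j+\ell n_j$. Dividing by $2^j$ and summing,

$$0<2^{-j}A_{k_{j+1}}\le A_{k_1}-j+\ell S_j,\qquad S_j=\sum_{i\le j}2^{-i}n_i.$$

For large $j$, therefore, $S_j\ge j/(2\ell)$ and $A_{k_{j+1}}\le2^j\ell S_j$. So infinitely many steps are damped, and (17) gives $\limsup G_{k+1}/G_k>0$.

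The inequality $2^{-j}n_j\ge S_j/(2j)$ holds infinitely often. Otherwise $S_j\le S_{j-1}/(1-\frac1{2j})$ for all large $j$, which would give $S_j=O(\sqrt j)$. For large $j$ satisfying this inequality, put $k=k_{j+1}$. Then $k>n_j\ge2^j/(4\ell)$, and

$$A_k\le2\ell jn_j=O(k\log k).$$

Since $G_k\asymp\nu_k$, the proof is complete. □

For the LDT method the line search rule gives a stronger conclusion.

**Theorem 7.** *Take $K=1$ in Lemma 5. For all admissible parameters, a run of the LDT method that converges to a point of $U$ takes only finitely many unit steps. Hence $G_k\ge c(1-\delta)^k$ for all $k$, with $c$ depending on the run.*

**Proof:** Discard finitely many terms so that the run lies in $U$, and suppose that it has infinitely many unit steps. For $k>k_1$ put $D_k=v_k^2/(\mu_k+v_k^2)$. Since $\nu_k\asymp v_k$ and $\beta_k=O(v_k^2)$, (15) gives $|d_k|\asymp\alpha_kD_k$. At a damped step, Lemma 5 (iii) and $\mu_{k+1}\le\mu_k$ give $D_{k+1}\ge(1-\alpha_k)^2(1-C|d_k|)^2D_k$. Thus

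$$D_{k+1}\ge cD_k,\qquad D_{k+1}\ge D_k-C|d_k|.\tag{18}$$

By Theorem 6 there are arbitrarily large $k$ such that step $k-1$ is damped and step $k$ is a unit step. For these $k$ we have $D_{k-1}=O(D_k)=O(|d_k|)$, which tends to zero. By (15) and (16), the trial point $z^{k-1}+\Delta z^{k-1}$ then lies in $U$ and has merit value $O(D_{k-1}^2)$. It failed (3), so

$$G_k\le G_{k-1}=O(D_{k-1}^2)=O(d_k^2)=O(v_{k+1}).$$

Therefore $\mu_{k+1}=\gamma G_k^2=O(v_{k+1}^2)$, that is, $D_{k+1}\ge c$. Let $l>k$ be the next unit step. By (18),

$$D_l\ge c-C\sum_{i>k}|d_i|.$$

For large $k$ this contradicts $D_l=O(|d_l|)\to0$. □

For suitable parameters, runs do converge to the arc, and more slowly than any geometric sequence.

**Theorem 8.** *Let $f$ be as in Theorem 7. Put $\bar\sigma=\sigma(1-\tau)$, and suppose that*

$$\bar\sigma>\tfrac12,\qquad 1-\delta(1-\bar\sigma)<\theta<\tfrac23.$$

*Let $\mu_0$ be sufficiently small and $0<\gamma<\mu_0$. From every starting point with*

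$$|s_0-s_*|<\mu_0,\qquad \|y^0\|<\mu_0,\qquad \mu_0^{3/5}<v_0<2\mu_0^{3/5},$$

*the LDT method converges to a semiregular solution, and $G_k\ge c(k+1)^{-\theta/(2-3\theta)}$ for all $k$, with $c$ depending on the run.*

**Proof:** Put $\rho=v^2/\mu$ and $\xi=\mu^2/v^3$. Let $\Omega$ be the set of $z\in U$ with $\mu,v>0$ and $\rho,\xi,b<\epsilon$. At $z\in\Omega$, (15) gives $d=-\alpha D$, where $D\asymp\rho$ does not depend on $\alpha$. Put $B=\kappa D^2/v\asymp1/\xi$. By (16), for every $\alpha\in(0,1]$,

$$v^+-v=\alpha v(B\alpha-1+o(1)),\qquad |\mu^+-\mu|+\|y^+-y\|=o(\alpha v).\tag{19}$$

In particular $v^+/v\ge1-2\alpha+B\alpha^2\ge\frac12$, and $v^+=o(1)$. So $s-s_*$, $\nu$ and $b$ are $o(1)$ on the segment from $(s,u)$ to $(s^+,u^+)$. On this segment (5)–(7) give

$$G=(s_*/\sqrt2+o(1))v,\qquad \partial_vG=s_*/\sqrt2+o(1),\qquad \partial_sG=O(v),$$

and the other partial derivatives are bounded. Integrating along the segment, and using $d=o(\alpha)$, we obtain

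$$G(z^+)/G(z)=1+\alpha\big(B\alpha-1+o(1+B\alpha)\big).$$

Since $B$ is large and $\gamma<\epsilon$, the unit step fails (3), and the accepted step satisfies

$$\delta(1-\bar\sigma)-o(1)\le B\alpha\le1-\bar\sigma+o(1).$$

Hence $\alpha\asymp\xi$. By (16) and (19),

$$\ln(v/v^+)=\alpha(1-B\alpha+o(1)),\qquad \ln(\mu/\mu^+)=\alpha(1+o(1)).$$

For small $\epsilon$, the assumptions on the parameters now give

$$0<\ln\frac v{v^+}\le\theta\alpha,\qquad \ln\frac\rho{\rho^+}\ge c\alpha,\qquad (2-3\theta)\alpha\le\ln\frac\xi{\xi^+}\le3\alpha.\tag{20}$$

Moreover $|d|\le C\alpha\rho\le C(\rho-\rho^+)$, and $b^+\le b+C|d|$ by Lemma 5 (iii).

Initially $\rho_0,\xi_0,b_0=O(\mu_0^{1/5})$. By induction, for small $\mu_0$ all iterates lie in $\Omega$ and $\sum|d_k|=O(\mu_0^{1/5})$. Put $T_k=\sum_{j<k}\alpha_j$. If $T_k$ were bounded, (20) would keep $\xi_k$, and hence $\alpha_k$, away from zero, which is impossible. So $T_k\to\infty$, $v_k=\rho_k^2\xi_k\to0$, and the run converges to a point of $Z\cap U$.

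Finally, $\alpha_k\le C\exp(-(2-3\theta)T_k)$. Thus $\exp((2-3\theta)T_k)$ has bounded increments and is $O(k+1)$. The claim follows from $v_k\ge v_0\exp(-\theta T_k)$. □

For example, $\sigma=0.52$, $\delta=0.9$, $\tau=10^{-3}$ and $\theta=4/7$ give $G_k\ge c(k+1)^{-2}$. Letting $\bar\sigma\downarrow\frac12$ and $\delta\uparrow1$ brings the exponent arbitrarily close to $1$. For parameters outside the range of Theorem 8, Theorem 7 still applies, but we do not assert that any run converges to a point of $U$.

We next remove the restrictions $\lambda_k\le KG_k$ and $\alpha_k\in(0,\delta]\cup\{1\}$. A weaker obstruction remains, even for monotone $f$.

**Theorem 9.** *Let $f$ be the monotone function of Lemma 3 with $s_*=1$ and $\kappa=0$. There are $\epsilon,c_*>0$ such that every Newton sequence in $U$ with $\mu_0+G_0^2\le c_*(x_1^0-x_2^0)$ satisfies*

$$\sum_k\alpha_k\frac{G_k^2}{G_{k+1}}<\infty.$$

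*If also $G_{k+1}/G_k\to0$, then $\sum_kG_k^2/G_{k+1}<\infty$. In particular, $G_k$ does not converge to zero Q-quadratically.*

**Proof:** Here $v=w$. Put

$$X=\frac{\|\Gamma(z)\|^2}{sv},\qquad Y=\frac\mu v.$$

Consider a step within $U$ with $v>0$, $Y\le\frac12$ and $X$ small. Then $d=o(1)$. Lemma 4 gives $d=O(a)$, $m,E=O(a\nu)$ and $e_i=O(a\nu^2)$, so $\|u^+-u\|=O(a\nu)$.

The coordinates $(s,u)$ are now linear, and $\partial_s^2\Gamma=O(\nu)$ because $\Gamma$ vanishes at $u=0$. Taylor's formula and (4) therefore give

$$\|\Gamma(z^+)\|=(1-a+o(a))\|\Gamma(z)\|.\tag{21}$$

By (12), $sE+vd=O(a\nu^2)$, and so $E=O(av+a\nu^2)$. Hence

$$s^+v^+=(1-a)sv+(sE+vd)+d(E-av)=sv\,\big(1-a+o(a)+O(aX)\big).\tag{22}$$

Multiplying (12) by $\mu$ and subtracting $v$ times (11) gives

$$s(\mu v^+-\mu^+v)=av(\tfrac12v^2+\mu^2)-(v-\mu)e_1-(v+\mu)e_2-(v^2+\mu^2)E-\mu vm.\tag{23}$$

The right-hand side is always $O(av\nu^2)$. If $a\ge\frac12$, then (10) gives $m,E=o(\nu)$ and $e_i=-aQ_i+o(\nu^2)$. In that case the right-hand side is at least $avW/2-o(v\nu^2)\ge cv\nu^2$.

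It follows that $v^+>0$, by (22) if $a<\frac12$ and by (23) otherwise. Put $\tilde X=\|\Gamma(z)\|^2/(s^+v^+)$. Dividing (23) by $svv^+$ gives constants $C_0,c_0>0$ such that

$$Y-Y^+\ge-C_0a\tilde X\ \text{ always},\qquad Y-Y^+\ge c_0\tilde X\ \text{ if }a\ge\tfrac12.$$

By (21) and (22),

$$X-X^+=a\tilde X\big(1-a+o(1)+O(X)\big).$$

Let $\Pi=Y+4C_0X$. When $\epsilon$ and $\Pi$ are small, both cases $a<\frac12$ and $a\ge\frac12$ yield

$$\Pi-\Pi^+\ge ca\tilde X\ge c\,\alpha\,G(z)^2/G(z^+).$$

For small $c_*$ this applies at $z^0$, and by induction at every iterate. Since $\Pi$ stays positive, summation proves the first claim. If $G_{k+1}/G_k\to0$, then (21) forces $\alpha_k\ge a_k\ge\frac12$ for large $k$, which proves the second. □

## 5 A smoothing Newton method

We return to general $n$ and assume that $f$ is a P₀-function with $f'$ locally Lipschitz. Equation (9) suggests choosing $m=0$, that is, $\beta=\lambda\mu$.

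Let $N_k>0$ satisfy $\sum1/N_k<\infty$. Replacing $N_k$ by $\min\{N_k,(k+1)^2\}$, we may assume that $N_k\le(k+1)^2$. Put

$$\eta_k=(k+1)^{-3/2}+N_k^{-1}\Big(\sum_{j\ge k}N_j^{-1}\Big)^{-1/2}.$$

Then $N_k\eta_k\to\infty$. Also $\sum\eta_k<\infty$, because the second term is at most twice the difference of the square roots of consecutive tails.

**Algorithm 10.**

**Step 0.** Choose any $z^0$ with $0<\mu_0<\pi/2$, and set $k=0$.

**Step 1.** Put $\lambda_k=\min\{\frac12,N_kG_k\}$ and $\beta_k=\lambda_k\mu_k$. Find $\Delta z^k$ from (2).

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with

$$G(z^k+\alpha\Delta z^k)\le(1+\eta_k)[1-\alpha(1-\lambda_k)]G_k.\tag{24}$$

**Step 3.** Put $z^{k+1}=z^k+\alpha_k\Delta z^k$, increase $k$ by one, and return to Step 1.

**Remark 11.** An iteration needs one linear system and one line search, as in [9]. The summable tolerance in (24) follows Li and Fukushima [8]. It keeps $G_k/\mu_k$ bounded, as do the neighborhoods used in non-interior path following [2].

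**Theorem 12.** *Algorithm 10 generates a Newton sequence with $G_k\to0$. Moreover $G_k\le r\mu_k$, where $r=(G_0/\mu_0)\prod_j(1+\eta_j)$.*

**Proof:** Condition (24) holds for small $\alpha$ by continuity. Since $\mu_{k+1}=(1-a_k)\mu_k>0$, it gives $G_k\le r\mu_k$.

Suppose that $\inf\mu_k>0$. By the facts recalled in Section 2, the iterates and directions are bounded. For $\alpha\le\frac12$, Taylor's formula then gives

$$G(z^k+\alpha\Delta z^k)\le[1-\alpha(1-\lambda_k)]G_k+C\alpha^2\|\Delta z^k\|^2.\tag{25}$$

So (24) holds if $\alpha\le\min\{\frac12,c\sqrt{\eta_k}\}$, and hence $a_k\ge c(k+1)^{-3/4}$. Then $\sum a_k=\infty$ and $\mu_k\to0$, a contradiction. Thus $\mu_k\to0$, and $G_k\to0$. □

## 6 Convergence analysis

**Lemma 13.** *Let $z^*$ be semiregular and $r\ge1$. For all $z$ near $z^*$ with $\mu>0$ and $G(z)\le r\mu$, we have $\|H'(z)^{-1}H(z)\|\le C\mu$.*

**Proof:** By strict complementarity, $H'$ exists and is Lipschitz near $z^*$.

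We first recall why the error bound forces constant rank along $Z$, a fact due to Behling and Iusem [1]. Let $\bar z\in Z$ be near $z^*$, and let $h\perp\ker H'(\bar z)$. The tangent cone of $Z$ at $\bar z$ lies in that kernel, so $\operatorname{dist}(\bar z+th,Z)/t\to\|h\|$ as $t\downarrow0$. The error bound gives $\|h\|\le C\|H'(\bar z)h\|$. Thus the nonzero singular values of $H'(\bar z)$ are bounded away from zero. By continuity, its corank is a constant $q$ near $z^*$. Evaluating at $z^*$ shows that $q=\dim\ker M$.

By Definition 2 (iii), $q$ is also the algebraic multiplicity of the eigenvalue $0$ of $M$. So the principal minors of $M$ of order $|\mathcal I|-q$ have a nonzero, hence positive, sum. All principal minors of $f'(x)$ are nonnegative, and therefore

$$\det(f'(x)+\mu I)_{\mathcal I\mathcal I}\ge c\mu^q$$

near $z^*$. Block elimination gives

$$\det H'(z)=\sum_{\mathcal J\subset\{1,\dots,n\}}\ \prod_{i\notin\mathcal J}(\Phi'_x)_{ii}\prod_{i\in\mathcal J}\big((\Phi'_y)_{ii}+\mu\big)\,\det(f'(x)+\mu I)_{\mathcal J\mathcal J}.$$

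Every term is nonnegative, and for $\mathcal J=\mathcal I$ both products tend to $1$ as $z\to z^*$. Hence $\det H'(z)\ge c\mu^q$.

Let $\bar z$ be a point of $Z$ nearest to $z$, so that $\|z-\bar z\|=O(\mu)$. Then $q$ singular values of $H'(z)$ are $O(\mu)$ and the others are bounded. The determinant bound gives $\|H'(z)^{-1}\|=O(1/\mu)$. Since $H(z)=H'(z)(z-\bar z)+O(\mu^2)$, the lemma follows. □

**Theorem 14.** *If a run of Algorithm 10 has a semiregular accumulation point $z^*$, then it converges to $z^*$, and for all large $k$*

$$\alpha_k=1,\qquad G_{k+1}\le(N_k+C)G_k^2,\qquad G_k\le\exp(-c2^k).$$

*Moreover, let $z^*$ be any semiregular solution, $V$ a neighborhood of it, and $r_0\ge1$. Every run that starts sufficiently near $z^*$ with $G_0\le r_0\mu_0$ stays in $V$, converges to a solution, and satisfies the same estimates.*

**Proof:** We have $\Delta z^k=-(1-\lambda_k)H'(z^k)^{-1}H(z^k)$. Near $z^*$, Theorem 12 and Lemma 13 give $\|\Delta z^k\|\le C\mu_k$ and

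$$\|z^{k+1}-z^k\|\le Ca_k\mu_k=C(\mu_k-\mu_{k+1}).$$

So once an iterate is sufficiently near $z^*$, the run stays near $z^*$ and converges. This proves both convergence assertions.

Near $z^*$, (25) holds for all $\alpha\le1$, and its last term is at most $C\alpha^2G_k^2$. As in Theorem 12, we get $a_k\ge c(k+1)^{-3/4}$. Hence $G_k\le r\mu_k=O(\exp(-ck^{1/4}))$, and $\lambda_k=N_kG_k$ for large $k$. For these $k$,

$$G(z^k+\Delta z^k)\le(N_k+C)G_k^2.$$

Since $N_k\eta_k\to\infty$, the unit step eventually satisfies (24). Finally, $g_k=8(k+1)^2G_k$ tends to zero and satisfies $g_{k+1}\le g_k^2$ for large $k$. This gives the last estimate. □

**Corollary 15.** *For a positive sequence $\{N_k\}$ the following are equivalent.*

(i) *$\sum1/N_k<\infty$.*

(ii) *For every P₀-function with locally Lipschitz Jacobian, every semiregular solution $z^*$, every neighborhood $V$ of $z^*$ and every $r_0\ge1$, each $z^0$ sufficiently near $z^*$ with $0<G(z^0)\le r_0\mu_0$ starts a Newton sequence in $V$ with*

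$$G_{k+1}/G_k\to0,\qquad G_{k+1}=O(N_kG_k^2).$$

*The equivalence remains true if (ii) is restricted to smooth monotone functions of two variables.*

**Proof:** Theorem 14 shows that (i) implies (ii). Conversely, take $f$ and $V=U$ from Theorem 9, and start at $s_0=1$, $y^0=0$, $\mu_0=c_*v_0/2$. As $v_0\downarrow0$, these points tend to $z^*$, the ratio $G_0/\mu_0$ stays bounded, and the starting condition of Theorem 9 holds. A sequence as in (ii) then satisfies

$$\sum_k\frac1{N_k}\le C\sum_k\frac{G_k^2}{G_{k+1}}<\infty.\qquad\square$$

For instance, a factor $N_k$ of order $k(\ln k)^2$ can be guaranteed, while one of order $k\ln k$ cannot.

## 7 Conclusions

The nonsingularity assumption in [9, Theorem 14] cannot be replaced by semiregularity. While $\lambda_k\le KG_k$ for a fixed $K$ and steps are chosen by backtracking, no merit function and no rule for decreasing $\mu$ can guarantee local convergence of R-order above one. Enlarging the modification of the Newton equation restores R-quadratic convergence with the same work per iteration. Within the family (2), the factors $N_k$ for which superlinear convergence with $G_{k+1}=O(N_kG_k^2)$ can be guaranteed locally are exactly those with summable reciprocals.
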